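# Balanced k-Means in Three Dimensions: Hardness of Approximation via Modular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether data of fixed dimension can be split into $k$ clusters of equal size at nearly optimal $k$-means cost. Without the size constraint, a polynomial-time approximation scheme exists in every fixed dimension. We prove that the constraint makes the problem NP-hard to approximate within $3/2-\varepsilon$ already in $\mathbb R^3$, even for distinct lattice points and constant cluster size. If the centers must be data points, the factor is $1+\ln 2-\varepsilon$. Approximation schemes are ruled out for every distance exponent $p>1$ and every cluster size $c\ge3$. The bounds extend to uniform capacitated $k$-means, equal-weight Wasserstein quantization, and Wasserstein coreset selection. They also show that the quasi-polynomial-time scheme stated in the literature for uniform capacitated $k$-means in doubling metrics cannot exist, unless NP has randomized quasi-polynomial-time algorithms.

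## 1 Introduction

Your laser scanner has just produced a large point cloud, and you want to cut it into compact patches for a neural network. The network expects the same number of points in every patch. You are not worried, since the data have three coordinates and $k$-means in three dimensions can be approximated as well as you like. Surely equal sizes are a matter of trading a few points between neighboring patches?

The difficulty is that a patch that receives a point must pass another one on, and such chains of trades can cross the whole data set almost for free. In three dimensions there is room to route many chains past one another. We show that this is enough to encode hard covering problems.

### 1.1 Motivation

Size constraints were introduced into $k$-means to avoid empty or tiny clusters [7]. Equal sizes are used in balanced clustering [21], in self-supervised representation learning [3], and in summarizing a distribution by equally weighted points [10, 16]. The usual algorithms alternate between an optimal transport step and a centroid step. This paper addresses the following question:

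> *Does balanced $k$-means, like ordinary $k$-means, admit an approximation scheme in every fixed dimension when $k$ is part of the input?*

The answer is no, unless P = NP. Our contributions are as follows.

- **Hardness in three dimensions** (Section 2): We prove an explicit inapproximability factor for every exponent $p>1$. It equals $3/2$ for $k$-means, and $1+\ln2$ when centers are data points.
- **Consequences for related formulations** (Section 3): We transfer the bounds to capacitated $k$-means, even with $k^{1-\gamma}$ additional clusters, and to Wasserstein quantization.
- **Characterization and reduction design** (Sections 4, 5): We construct point sets whose optimal cost is described, up to an arbitrarily small error, by a flow problem modulo one. We then bound this flow problem in terms of set coverage.

We do not settle the planar case, and we do not claim that our factors are optimal.

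### 1.2 Related Work

The first relevant body of work concerns unconstrained $k$-means. It is APX-hard when the dimension grows with the input [4]. In fixed dimension it has a polynomial-time approximation scheme (PTAS) [14, 19], and even one running in near-linear time [12].

The second concerns size constraints. Pyatkin, Aloise and Mladenović [23] proved that solving balanced $k$-means exactly is NP-hard for clusters of size three, in unbounded dimension. Bandyapadhyay et al. [5] proved APX-hardness of equal-size $k$-median under $\ell_0$ and $\ell_1$ distances, again in unbounded dimension. On the algorithmic side, there are approximation schemes with running time exponential in $k$ [15] and recovery guarantees for planted clusters [20]. Cheng, Mo and Ding [9] recently obtained a constant factor for capacitated clustering in low dimension using $(1+\varepsilon)k$ centers.

The closest work is by Cohen-Addad [11]. It gives a PTAS for uniform capacitated $k$-median in the plane, and states quasi-polynomial-time schemes for uniform capacitated $k$-median and $k$-means in doubling metrics. We return to the latter statement in Remark 3.1. To our knowledge, no hardness of approximation was known for balanced or capacitated $k$-means in any fixed dimension.

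Finally, our proof builds on two known ideas. The first is that a dense chain of points is cheap when distances are raised to a power $p>1$. De Berg et al. [6] used it to prove APX-hardness of the traveling salesman problem with such costs in $\mathbb R^3$. Andoni, Naor and Neiman [1] used it to embed snowflaked metrics into Wasserstein spaces over $\mathbb R^3$.

The second is Feige's hardness of coverage [17], in the form due to Feige, Lovász and Tetali [18], which controls every number of chosen sets at once. Such coverage bounds have been applied to minimum entropy set cover [8] and to min-sum clustering [13]. We add the correspondence between balanced clusterings and modular flows, and a soundness analysis that allows arbitrary centers.

### 1.3 Preliminaries and Notation

Throughout, $p>1$ is a fixed rational number and $|\cdot|$ is the Euclidean norm. For $a\in\mathbb R$ or $a\in\mathbb R/\mathbb Z$, we write $\|a\|$ for the distance to the nearest integer. We set $a^+=\max(a,0)$. The $p$-Wasserstein distance is defined by
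$$\mathcal W_p^p(\mu,\nu)=\min_\pi\int|x-y|^p\,d\pi(x,y),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

Suppose that a fraction $a$ of a cluster lies at $0$ and the rest lies at $1$. Its cost per point, with a free center or with a center at a data point, is respectively
$$h_p(a)=\min_{y\in[0,1]}\{ay^p+(1-a)(1-y)^p\},\qquad h_{\rm med}(a)=\min(a,1-a).$$
We call these functions *mixing profiles*, and extend them from $[0,1]$ with period one.

**Lemma 1.1 (Properties of mixing profiles).** *Let $h$ be a mixing profile and let $\kappa=2h(1/2)>0$.*

1. *On $[0,1]$, $h$ is concave, $h(a)=h(1-a)$, $h(0)=0$, and the right derivative $h'_+$ satisfies $h'_+(\theta)\to1$ as $\theta\downarrow0$.*
2. *For all $a,b\in\mathbb R/\mathbb Z$, we have $\kappa\|a\|\le h(a)\le\|a\|$ and $h(a+b)\le h(a)+h(b)$. Moreover, $h(a)$ is a nondecreasing function of $\|a\|$.*

*Proof.* See Appendix A. ∎

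Section 2 states the main theorems, and Section 3 derives their consequences. Section 4 develops the geometric construction and the flow estimates. Section 5 assembles the reduction.

## 2 Hardness of Balanced Clustering

### 2.1 Definition of balanced clustering

**Definition 2.1 (Balanced clustering).** Let $X\subset\mathbb R^d$ have $n=ck$ points. A partition of $X$ is *balanced* if it has $k$ parts of size $c$. The cost of a part $C$ is
$$\operatorname{cost}(C)=\min_y\sum_{x\in C}|x-y|^p.$$
In the *free version*, $y$ ranges over $\mathbb R^d$. In the *medoid version*, it ranges over $X$. We write $\operatorname{OPT}(X)$ for the smallest total cost of a balanced partition.

Balanced $k$-means is the free version with $p=2$. We treat the two versions together, taking $h=h_p$ in the free version and $h=h_{\rm med}$ in the medoid version. Define
$$\rho=1+\int_0^1\frac{h(a)}{a}\,da\ \in(1,2).\tag{1}$$

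### 2.2 Hardness guarantees

**Theorem 2.1 (Inapproximability in three dimensions).** *Fix either version. For every $\varepsilon>0$ there is a cluster size $c$ for which the following problem is NP-hard. Given a set $X\subset\mathbb Z^3$ of $n=ck$ distinct points with coordinates in $[0,2n]$, and a rational $\Lambda\ge1$, distinguish between*
$$\operatorname{OPT}(X)\le\Lambda\qquad\text{and}\qquad\operatorname{OPT}(X)\ge(\rho-\varepsilon)\Lambda.$$
*In the medoid version, one may also require in the first case that the bound is attained with every cluster centered at one of its own points.*

The proof is in Section 5. The bound on the coordinates shows that the hardness does not come from numerical precision.

**Example 2.1 (Values of the factor).** For $k$-means we have $h_2(a)=a(1-a)$, so $\rho=3/2$. In the medoid version, for every $p>1$,
$$\rho=1+\frac12+\int_{1/2}^1\frac{1-a}{a}\,da=1+\ln2>1.69.$$

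The cluster size in Theorem 2.1 depends on $\varepsilon$. The next result covers each prescribed size.

**Theorem 2.2 (Every cluster size from three on).** *Fix either version and an integer $c\ge3$. There is $\gamma>0$ such that it is NP-hard to approximate $\operatorname{OPT}(X)$ within a factor $1+\gamma$ for $X\subset\mathbb Z^3$.*

This is also proved in Section 5. The restriction on $c$ is necessary, since for $c=2$ the problem is minimum-weight perfect matching.

## 3 Comparison with Related Clustering Formulations

### 3.1 Capacitated and Size-Constrained k-Means

Uniform capacitated clustering asks for at most $k$ clusters of size at most $c$. The constrained $k$-means problem of [7] asks for exactly $k$ clusters of size at least $c$. When $n=ck$, both coincide with balanced clustering, so both inherit Theorem 2.1. The capacitated problem remains hard with many additional clusters.

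**Corollary 3.1 (Additional clusters do not help).** *Fix $\varepsilon,\gamma\in(0,1)$. For a suitable constant $c$, given $X\subset\mathbb Z^3$ with $|X|=ck$ and a threshold $\Lambda$, it is NP-hard to distinguish between the following cases:*

- *$X$ has a balanced partition of cost at most $\Lambda$;*
- *every partition of $X$ into at most $k+k^{1-\gamma}$ parts of size at most $c$ costs at least $(\rho-\varepsilon)\Lambda$.*

*Proof.* See Appendix B. ∎

**Remark 3.1 (Quasi-polynomial-time schemes).** A quasi-polynomial-time approximation scheme for uniform capacitated $k$-means in bounded doubling dimension is stated in [11] and quoted in [5]. Our reduction runs in polynomial time, so such a scheme for $\mathbb R^3$ would give randomized quasi-polynomial-time algorithms for all of NP. This holds whether the centers are free or chosen among the data points, and whether or not a center may be used twice. We infer this from the statement of the scheme and do not identify a particular faulty step in its proof. The $k$-median results of [11] are unaffected, since our construction needs $p>1$.

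### 3.2 Wasserstein Quantization and Coresets

Let $\mu_X$ be the uniform probability measure on $X$. *Equal-weight quantization* minimizes
$$\mathcal W_p\Big(\mu_X,\frac1k\sum_{i=1}^k\delta_{y_i}\Big)\tag{2}$$
over $y_1,\dots,y_k\in\mathbb R^d$. *Coreset selection* requires the $y_i$ to be distinct points of $X$.

**Corollary 3.2 (Hardness of Wasserstein summaries).** *In $\mathbb R^3$, for every $\varepsilon>0$, it is NP-hard to approximate equal-weight quantization within $\rho^{1/p}-\varepsilon$, where $\rho$ is the factor of the free version. It is NP-hard to approximate coreset selection within $(1+\ln2)^{1/p}-\varepsilon$.*

*Proof.* See Appendix B. ∎

For $\mathcal W_2$, these factors exceed $1.22$ and $1.30$.

## 4 Balanced Clustering as a Modular Flow

We first turn a set system into a point set and characterize its optimal cost by a flow problem. We then bound the cost of that flow problem from below.

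### 4.1 Characterization of the Optimal Cost

A *$c$-system* consists of a universe $U$ of size $cq$ and an indexed family $\mathcal S$ of $c$-element subsets of $U$. It is *perfect* if $q$ of its sets partition $U$. Its incidence graph has edge set $E=\{(u,S):u\in S\}$.

**Definition 4.1 (Modular flow).** A *modular flow* is a map $f:E\to(\tfrac1c\mathbb Z)/\mathbb Z$ such that
$$\sum_{S\ni u}f_{u,S}\equiv\frac1c\quad(u\in U),\qquad\sum_{u\in S}f_{u,S}\equiv0\quad(S\in\mathcal S),\tag{3}$$
with congruences taken modulo one. Its cost is $H(f)=\sum_{e\in E}h(f_e)$. We write $\Phi$ for the minimum cost, with $\Phi=\infty$ if there is no modular flow.

In a perfect system, we can put $1/c$ on the edges of the $q$ chosen sets and $0$ elsewhere. Thus
$$\Phi\le cq\,h(1/c)\le q\qquad\text{for perfect systems.}\tag{4}$$

**Example 4.1 (A single wire).** Place $L$ points at unit spacing along a line, where $c$ divides $L$. Cutting them into consecutive blocks of size $c$ costs $O(L)$ for fixed $c$. The same is true after we delete a point at one end and add a point at the other. The line therefore passes a surplus over distance $L$, while its entire cost is negligible compared with $L^p$. At that scale, only its number of points modulo $c$ matters.

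We use one such wire for every element and every set.

**Definition 4.2 (Wire instance).** Write $U=\{u_1,\dots,u_{cq}\}$ and $\mathcal S=\{S_1,\dots,S_s\}$. For an integer $g\ge c$, put $N=cq+s+1$ and $D=12cqg$. The set $X_g\subset\mathbb Z^3$ consists of the points of the following lattice paths.

- The *wire of $u_i$* starts at $(0,iD,0)$ and moves in unit steps along the first coordinate to $(ND,iD,0)$. Whenever it reaches first coordinate $jD$ with $u_i\in S_j$, it climbs to height $D$, takes its next step along the first coordinate, and descends to height $0$.
- The *wire of $S_j$* moves in unit steps from $(jD,0,D+g)$ to $(jD,ND,D+g)$.

Extend each wire by fewer than $c$ steps in its final direction, so that its number of points is $1$ modulo $c$ for an element and $0$ modulo $c$ for a set. The *terminals* of the edge $(u_i,S_j)\in E$ are $(jD,iD,D)$ and $(jD,iD,D+g)$.

There are $cq$ element wires, so $n=|X_g|$ is divisible by $c$. Each wire has between $ND$ and $4ND$ points. Hence $n\le4N^2D$, and all coordinates lie in $[0,2n]$. The construction has three further properties.

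- **(W1)** Element wires have height at most $D$, and set wires have height $D+g$.
- **(W2)** Two distinct wires are at distance at least $D-1$, unless they belong to an incident pair $(u,S)\in E$.
- **(W3)** Any two distinct wires are at distance at least $g$.

Property (W1) is immediate. For (W2), two wires of the same kind lie in parallel planes at distance at least $D$. If $u_i\notin S_j$, then each point on the wire of $u_i$ either has height $0$ or has first coordinate $j'D$ or $j'D+1$ with $j'\ne j$. In both cases it is at least $D-1$ away from the wire of $S_j$. Property (W3) follows from (W1) and (W2).

**Theorem 4.1 (Flow characterization).** *Let $\delta\in(0,1)$. There is a bound $g_0$, polynomial in $N$ and $1/\delta$, such that for all integers $g\ge g_0$,*
$$\min(\Phi,3q)\ \le\ \frac{\operatorname{OPT}(X_g)}{c\,g^p}\ \le\ \Phi+\delta.$$

The proof rests on two lemmas, one for each direction.

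**Lemma 4.1 (From flows to clusterings).** *For every modular flow $f$, the set $X_g$ has a balanced partition of cost at most*
$$cg^pH(f)+|E|\,c\big((g+c)^p-g^p\big)+n(2c)^p.$$
*In the medoid version, this bound holds with every cluster centered at one of its own points.*

**Lemma 4.2 (From clusterings to flows).** *If $X_g$ has a balanced partition of cost $M<3q\,cg^p$, then there is a modular flow $f$ with $cg^pH(f)\le M$.*

See Appendix C for both proofs. In each direction, $f_e$ records the share that an element wire contributes to clusters mixing the two wires of $e$.

*Proof of Theorem 4.1.* The lower bound is Lemma 4.2. For the upper bound, assume $\Phi<\infty$ and apply Lemma 4.1 to an optimal flow. We have $|E|\le N^2$, $n\le48N^2cqg$, and $(g+c)^p-g^p\le pc(2g)^{p-1}$. Therefore
$$\frac{\operatorname{OPT}(X_g)}{cg^p}\le\Phi+\frac{p\,2^{p-1}cN^2}{g}+\frac{48N^2q(2c)^p}{g^{p-1}}.$$
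Since $p>1$ is fixed and $c,q\le N$, the last two terms sum to at most $\delta$ once $g$ exceeds a polynomial in $N$ and $1/\delta$. ∎

### 4.2 Coverage and the Cost of a Flow

Call a $c$-system *$\delta$-diffuse* if, for every $j\ge0$, any $j$ of its sets cover at most $(1-e^{-j/q}+\delta)\,cq$ elements.

**Proposition 4.1 (Hardness of coverage [17, 18]).** *For every $\delta\in(0,1)$ and every $c_0$, there is $c\ge c_0$ for which it is NP-hard to distinguish perfect $c$-systems from $\delta$-diffuse ones.*

Appendix C derives this known result from label cover, because we need the set size to be an arbitrarily large constant.

A modular flow need not resemble a cover. It can pass through elements, merge with other flows, and wrap around modulo one at any vertex. We nevertheless extract an assignment from it. An *assignment* maps every element to a set containing it. The *load* $a_S$ is the number of elements mapped to $S$, divided by $c$. Thus $a_S\in[0,1]$ and $\sum_Sa_S=q$.

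**Lemma 4.3 (Extracting an assignment).** *Let $c\ge5$. For every modular flow $f$ there is an assignment such that*
$$\Big(1+\frac{2}{\kappa\sqrt c}\Big)H(f)\ \ge\ q\,h'_+(c^{-1/2})+\sum_{S\in\mathcal S}h(a_S).$$

See Appendix C. For large $c$, the flow pays almost $q$ to move the elements to their sets. It pays an additional $h(a_S)$ for every set that is only partly filled. In a diffuse system, this second payment is unavoidable.

**Lemma 4.4 (Cost of partly filled sets).** *In a $\delta$-diffuse system, every assignment satisfies*
$$\sum_{S\in\mathcal S}h(a_S)\ \ge\ (\rho-1-2\delta)\,q.$$

*Proof.* See Appendix C. ∎

## 5 Reduction Design

Both main theorems use the following polynomial-time procedure.

> **Algorithm 1: Wire Reduction**
>
> **Input:** a $c$-system $(U,\mathcal S)$ and a rational $\delta\in(0,1)$.
>
> **Step 1:** Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Let $g$ be the smallest $p_2$-th power of an integer with $g\ge\max(c,g_0)$, where $g_0$ is given by Theorem 4.1. Then $g^p$ is an integer.
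>
> **Step 2:** List the points of the wires in Definition 4.2.
>
> **Output:** the set $X_g$ and $k=|X_g|/c$.

*Proof of Theorem 2.1.* Choose a rational $\delta\in(0,1/6)$ with $6\delta\le\varepsilon$. By Lemma 1.1, there is $c_0\ge5$ such that all $c\ge c_0$ satisfy
$$h'_+(c^{-1/2})\ge1-\delta,\qquad\frac{2}{\kappa\sqrt c}\le\frac\delta2.$$
Take a $c$-system from Proposition 4.1, run Algorithm 1, and set $\Lambda=(1+\delta)\,q\,cg^p$.

If the system is perfect, then (4) and Theorem 4.1 give $\operatorname{OPT}(X_g)\le\Lambda$. The partition comes from Lemma 4.1, which also gives the additional claim about medoids.

If the system is $\delta$-diffuse, Lemmas 4.3 and 4.4 give
$$\Phi\ge\frac{\rho-3\delta}{1+\delta/2}\,q\ge(\rho-4\delta)\,q.$$
Here we used $\rho<2$. Theorem 4.1 now yields
$$\operatorname{OPT}(X_g)\ge\frac{\rho-4\delta}{1+\delta}\,\Lambda\ge(\rho-6\delta)\Lambda\ge(\rho-\varepsilon)\Lambda.\qquad∎$$

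*Proof of Theorem 2.2.* We use Petrank's theorem [22]. There is $\gamma_0\in(0,1)$ such that, for three-dimensional matching with three classes of size $q$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\gamma_0)q$ triples.

Replace each element of the first class by $c-2$ copies, and put all the copies into every triple that contained it. This gives a $c$-system with the same disjointness relations among its sets. Let $\Phi_0=cq\,h(1/c)$, so that $\kappa q\le\Phi_0\le q$. A perfect matching gives $\Phi\le\Phi_0$ by (4).

Conversely, let $\eta=\gamma_0/(4c)$ and suppose that $H(f)\le(1+\eta)\Phi_0$. Each nonzero edge costs at least $h(1/c)$, so there are at most $(1+\eta)cq$ nonzero edges. Every element has at least one. Hence the elements with two or more nonzero edges have at most $2\eta cq$ such edges in total. Call the sets at the other ends of these edges *tainted*. They contain at most $2\eta c^2q$ elements.

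An element outside the tainted sets has exactly one nonzero edge, and this edge leads to an untainted set. Every nonzero edge of an untainted set is the only nonzero edge of its element, so it has value $1/c$. By (3), an untainted set therefore has either no nonzero edges or exactly $c$. The sets of the latter kind are pairwise disjoint, and they cover at least $(1-2\eta c)cq$ elements. They form a matching with at least $(1-\gamma_0/2)q$ triples.

Thus the negative instances have $\Phi>(1+\eta)\Phi_0$. Run Algorithm 1 with a rational $0<\delta\le\kappa\eta/3$. By Theorem 4.1, the ratio between the two cases is at least $(1+\eta)/(1+\eta/3)$, a constant greater than one. ∎

## Future Directions

- **The plane.** The third coordinate lets wires pass one another without exchanging points. Wires that cross in the plane become connected, so our reduction does not apply there. Whether planar balanced $k$-means has a PTAS remains open.
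- **The exact threshold.** The factor $3/2$ comes from a single level of set coverage. Other incidence structures, or junctions at which several wires meet, may give a larger factor.

## A Appendix: Proofs of Results in Section 1

### A.1 Proof of Lemma 1.1

Both profiles are minima of the affine functions $a\mapsto ay^p+(1-a)(1-y)^p$, over $y\in[0,1]$ or over $y\in\{0,1\}$. This gives concavity. The substitution $y\mapsto1-y$ gives symmetry, and the choice $y=1$ gives $0\le h(a)\le a$.

Let $y_a$ be a minimizer. Since $(1-a)(1-y_a)^p\le a$, we have $y_a\to1$ as $a\downarrow0$. Hence $1\ge h(a)/a\ge y_a^p\to1$. The right derivative of a continuous concave function is right-continuous, which proves part 1.

Concavity and symmetry make $h$ nondecreasing on $[0,1/2]$, where it lies above the chord $a\mapsto\kappa a$. The function $\bar h(t)=h(\min(t,1/2))$ is concave and nondecreasing on $[0,\infty)$ and vanishes at zero, so it is subadditive. Part 2 follows from $h(a)=\bar h(\|a\|)$ and $\|a+b\|\le\|a\|+\|b\|$. ∎

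## B Appendix: Proofs of Results in Section 3

### B.1 Proof of Corollary 3.1

Let $\varepsilon'=\varepsilon/4$. Take an instance $(X_0,\Lambda_0)$ from Theorem 2.1 with parameter $\varepsilon'$, and let $k_0=|X_0|/c$. Choose a polynomially bounded integer $R\ge(k_0/\varepsilon')^{1/\gamma}$. Let $X$ consist of $R$ integer translates of $X_0$ at mutual distance greater than $4R\Lambda_0$. Put $k=Rk_0$ and $\Lambda=R\Lambda_0$. In the positive case, cluster each copy separately.

In the negative case, consider an admissible partition of cost less than $2\Lambda$. Each point is within distance $2\Lambda$ of its center. Thus no cluster meets two copies, and in the medoid version each center lies in the same copy as its cluster.

Each copy needs at least $k_0$ clusters. The number of copies receiving more is at most $k^{1-\gamma}\le k_0R^{1-\gamma}\le\varepsilon'R$. Every other copy is partitioned in a balanced way. The total cost is therefore at least $(1-\varepsilon')(\rho-\varepsilon')\Lambda\ge(\rho-\varepsilon)\Lambda$. ∎

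### B.2 Proof of Corollary 3.2

We use the correspondence between balanced partitions and transport to equally weighted atoms, as in [25, Lemma 3.1]. Fix $y_1,\dots,y_k$ and split each atom into $c$ copies of mass $1/n$. By Birkhoff's theorem, some optimal coupling with $\mu_X$ is a permutation. So $n$ times the $p$-th power of (2) is the least cost of assigning exactly $c$ points to each $y_i$.

Minimizing over free centers shows that the optimal quantization error is $(\operatorname{OPT}(X)/n)^{1/p}$, and Theorem 2.1 applies.

For coreset selection, use the medoid version of Theorem 2.1. In the negative case, every choice of data points has error at least $((\rho-\varepsilon)\Lambda/n)^{1/p}$. In the positive case, each center lies in its own cluster. The centers are therefore distinct, and their error is at most $(\Lambda/n)^{1/p}$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

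## C Appendix: Proofs of Results in Section 4

### C.1 Proof of Lemma 4.1

Represent each $f_e$ in $\{0,1/c,\dots,(c-1)/c\}$. For each edge $e=(u,S)$ with $f_e\ne0$, form one *bridge cluster*. It consists of $cf_e$ consecutive points on the wire of $u$ and $c(1-f_e)$ consecutive points on the wire of $S$. Each of these two runs starts at the corresponding terminal and proceeds forward. Terminals on a wire are at least $D>3c$ steps from one another and from the end of the wire, so the runs exist and are disjoint.

Place the center of the bridge cluster on the segment between its terminals, at a position attaining $h(f_e)$. In the medoid version, this position is a terminal. If all points were at their terminals, the cost would be $cg^ph(f_e)$. Each point is within distance $c$ of its terminal, and $(t+c)^p-t^p$ increases with $t\ge0$. Hence the actual cost is at most
$$cg^ph(f_e)+c\big((g+c)^p-g^p\big).$$

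Modulo $c$, the number of points remaining on the wire of $u$ is $1-c\sum_Sf_{u,S}$, and the number remaining on the wire of $S$ is $c\sum_uf_{u,S}$. Both are zero by (3).

Cut the remaining points of each wire, in their order along it, into blocks of size $c$. A block skips at most one removed run, so its diameter is at most $2c$. Center each block at one of its points. These blocks cost at most $n(2c)^p$ in total. ∎

### C.2 Proof of Lemma 4.2

A cluster of diameter at least $D-1$ has a point at distance at least $D/4=3cqg$ from its center. Its cost is at least $(3cqg)^p\ge3q\,cg^p$, so no such cluster occurs. Among any three wires, two are of the same kind. By (W2), every cluster therefore lies on one wire or on the two wires of a single edge $e\in E$.

Consider a cluster $C$ of the latter type, with $j_C$ points on the element wire. We claim that
$$\operatorname{cost}(C)\ge cg^ph(j_C/c).\tag{5}$$
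In the free version, write the height of the center as $D+gy$. By (W1), the cost is at least
$$g^p\big(j_C(y^+)^p+(c-j_C)|1-y|^p\big).$$
This expression is minimized at some $y\in[0,1]$, which proves (5). In the medoid version, at least one of the two wires does not contain the center. By (W3), the cost is at least $\min(j_C,c-j_C)g^p$, which again proves (5).

Define $f_e$ to be the sum of $j_C/c$, modulo one, over the clusters meeting both wires of $e$. A cluster contained in one wire uses exactly $c$ of its points. Counting points modulo $c$ on the wire of $u$ thus gives $c\sum_Sf_{u,S}\equiv1$, and counting on the wire of $S$ gives $-c\sum_uf_{u,S}\equiv0$. So $f$ is a modular flow. Subadditivity of $h$ and (5) give $cg^pH(f)\le M$. ∎

### C.3 Proof of Proposition 4.1

A label cover instance is a bipartite graph on $V\cup W$, with alphabets $\Sigma_V,\Sigma_W$ and a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ for each edge. A labeling satisfies an edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$.

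We use the following consequence of the PCP and parallel repetition theorems [2, 24], in the regular form given in [17]. For every $\eta>0$ there are fixed alphabets and degrees $d_V,d_W$ such that, for biregular instances with these parameters, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

Let $T=\ln(1/\delta)$. Choose an integer $r\ge\max(c_0,2)$ such that $(1-1/r)^{rt}\ge e^{-t}-\delta/3$ for all $t\in[0,T]$. Then choose $M\ge1$ with $rT/M\le\delta/3$, and $\eta$ with $r^2M^2\eta\le\delta/3$.

The universe consists of all tuples $(w,v_1,\dots,v_r,\omega)$. Here $w\in W$, the $v_i$ are neighbors of $w$ with repetition allowed, and $\omega:\Sigma_W\to\{1,\dots,r\}$. For $v\in V$ and $\alpha\in\Sigma_V$, the set $S_{v,\alpha}$ contains such a tuple if $v$ is adjacent to $w$ and
$$v_{\omega(\pi_{vw}(\alpha))}=v.$$
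Every set has size $c=d_Vd_W^{\,r-1}r^{|\Sigma_W|}\ge c_0$. Since $|W|d_W=|V|d_V$, the universe has size $cq$ with $q=|V|$.

Suppose that a labeling $\lambda$ satisfies every edge. A tuple is then covered by $S_{v_i,\lambda(v_i)}$, where $i=\omega(\lambda(w))$. So the $q$ sets $S_{v,\lambda(v)}$ cover all $cq$ elements, and the system is perfect.

Now suppose that no labeling satisfies more than an $\eta$ fraction of the edges, and choose any $tq$ sets. The required coverage bound is trivial for $t>T$, so assume $t\le T$. Let $L_v$ be the list of labels $\alpha$ for which $S_{v,\alpha}$ was chosen. Draw a uniform tuple, and put $P_i=\pi_{v_iw}(L_{v_i})$. Each $v_i$ is uniform on $V$, so $\mathbb E|L_{v_i}|=t$.

We first show that
$$\mathbb P\big(P_1\cap P_2\ne\emptyset,\ |L_{v_1}|\le M,\ |L_{v_2}|\le M\big)\le M^2\eta.\tag{6}$$
Give each $v$ an independent uniform label from $L_v$, or an arbitrary label if the list is empty. Let each $w$ copy the projected label of a uniform neighbor $v_2$. On the event in (6), the uniform edge $v_1w$ is satisfied with probability at least $M^{-2}$. The expected fraction of satisfied edges is at most $\eta$, which proves (6).

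By Markov's inequality and a union bound, the sets $P_i$ fail to be pairwise disjoint with probability at most $rT/M+r^2M^2\eta\le2\delta/3$.

The tuple is uncovered exactly when $\omega(\beta)\ne i$ for all $i$ and all $\beta\in P_i$. If the $P_i$ are disjoint, this has probability $(1-1/r)^{\sum_i|P_i|}$ over the choice of $\omega$. Since $|P_i|\le|L_{v_i}|$, Jensen's inequality shows that the uncovered fraction is at least
$$\mathbb E\,(1-1/r)^{\sum_i|L_{v_i}|}-\frac{2\delta}3\ \ge\ (1-1/r)^{rt}-\frac{2\delta}3\ \ge\ e^{-t}-\delta.$$
The system is therefore $\delta$-diffuse. ∎

### C.4 Proof of Lemma 4.3

Put $\theta=c^{-1/2}<1/2$ and $\sigma=h'_+(\theta)\in[0,1]$. Represent all flow values in $(-1/2,1/2]$. Call an element $u$ *light* if $\sum_S|f_{u,S}|\le\theta$, and *heavy* otherwise. The edges of a heavy element cost at least $\kappa\theta$. Hence the number $m$ of heavy elements satisfies $m\le H(f)/(\kappa\theta)$.

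For a light element, the real number $\sum_Sf_{u,S}$ is congruent to $1/c$ and has absolute value at most $\theta$. Since $\theta+1/c<1$, it equals $1/c$. So some edge $(u,S)$ has value in $[1/c,\theta]$. Assign $u$ to this set and subtract $1/c$ from the edge. By concavity, the cost of the edge decreases by at least $\sigma/c$.

Assign each heavy element to any set containing it, and subtract $1/c$ from the corresponding edge. The cost of this edge increases by at most $h(1/c)\le1/c$.

Distinct elements modify distinct edges. The resulting edge values $f'$ therefore satisfy
$$\sum_eh(f'_e)\le H(f)-(cq-m)\frac\sigma c+\frac mc\le\Big(1+\frac2{\kappa\sqrt c}\Big)H(f)-q\sigma.$$
On the other hand, $\sum_{u\in S}f'_{u,S}\equiv-a_S$ for every set $S$. Each edge is incident to exactly one set, so subadditivity and symmetry give $\sum_eh(f'_e)\ge\sum_Sh(a_S)$. Combining the two inequalities proves the lemma. ∎

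### C.5 Proof of Lemma 4.4

Fix $\theta\in(0,1)$, and let $j$ be the number of sets with $a_S>\theta$. These sets cover all the elements assigned to them. By diffuseness,
$$\sum_S(a_S-\theta)^+\le q\Big(1-e^{-j/q}-\theta\frac jq+\delta\Big)\le q\Big(\int_0^\infty(e^{-t}-\theta)^+\,dt+\delta\Big).\tag{7}$$

By Lemma 1.1, $h$ is concave with slope $1$ at $0$ and slope $-1$ at $1$. Thus its negative distributional second derivative $\mu=-h''$ is a nonnegative measure of total mass $2$ on $(0,1)$, and
$$h(a)=a-\int(a-\theta)^+\,d\mu(\theta),\qquad a\in[0,1].$$
Integrating (7) against $\mu$ and using $\sum_Sa_S=q=q\int_0^\infty e^{-t}dt$, we obtain
$$\sum_Sh(a_S)\ge q\int_0^\infty\Big(e^{-t}-\int(e^{-t}-\theta)^+d\mu(\theta)\Big)dt-2\delta q=q\int_0^\infty h(e^{-t})\,dt-2\delta q.$$
By the substitution $a=e^{-t}$ and (1), the last integral equals $\rho-1$. ∎
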